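# Worst-Case Speedups for Bounded Suboptimal Planning with Clear Preferences and Reversible Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

FAST-PPCP plans under missing information with clear preferences and returns a policy within a factor $\alpha$ of optimal. Its completeness guarantee covers only policies that never depend on the same unknown variable twice, and it has no bound on the number of searches. We give worst-case bounds without that restriction. They depend on the number $k$ of unknown variables and on a *return factor* $\lambda$: each action can be undone at no more than $\lambda$ times its cost. Grid navigation has $\lambda=1$.

For binary variables, exact dynamic programming takes $3^k$ searches. For every finite $\lambda$ and every $\alpha>1$, we compute a full $\alpha$-suboptimal policy in time $c^k$ times a polynomial, where $c<3$ depends on $\alpha$ and $\lambda$. A second planner interleaves planning and execution. It is $\alpha$-suboptimal and runs at most $2m(2em)^{k/m}$ searches per execution, where $m=1+\lfloor(\alpha-1)/(1+\lambda)\rfloor$. Under the randomized Exponential Time Hypothesis, this exponent is optimal up to a factor $O(\log 2m)$, for $\lambda\ge1$ and for nondecreasing, efficiently computable $\alpha=o(k/\log k)$. The hard instances let one variable affect many actions, as the model permits.

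## Introduction

A robot with an incomplete map must decide which uncertain places to inspect and what to do after each observation. In many such problems sensing is perfect, and the best value of each unknown is evident in advance: an open door is better than a closed one. These are the problems with *clear preferences and perfect sensing* (CP-PS). PPCP (Likhachev and Stentz 2009) handles them by a sequence of deterministic searches.

FAST-PPCP (Chatterjee, Kusnur, and Likhachev 2021) accepts a factor $\alpha$ in expected cost in exchange for fewer searches. The factor $\alpha$ is proved, but the saving is only observed in experiments. Its authors leave open that it could be slower than PPCP in the worst case. Its completeness theorem also requires a good policy that depends on each unknown variable at most once along a branch.

We ask how much computation the factor $\alpha$ is *guaranteed* to save when the comparison is with all policies. The answer depends on how expensive it is to turn back. With $k$, $\lambda$ and $m$ as above, we prove the following for binary variables. The upper bounds extend to larger domains.

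1. An $\alpha$-suboptimal policy can be executed with at most $2m(2em)^{k/m}$ searches in total. For fixed finite $\lambda$ and $\alpha\ge2$, the time is $2^{O(k\log\alpha/\alpha)}$ times a polynomial.
2. If $\lambda$ is finite, every $\alpha>1$, however close to 1, lowers the base of the exponential below 3. This holds even when the whole policy is computed before execution.
3. Under the randomized Exponential Time Hypothesis, and in the parameter range stated above, an exponent of order $k/m$ is necessary for general CP-PS problems. In particular, with irreversible actions ($\lambda=\infty$, $m=1$), increasing a constant $\alpha$ cannot drive the base to 1.

## Related Work

**Planners for Clear Preferences.** PPCP is optimal when some optimal policy has no need to remember preferred outcomes (Likhachev and Stentz 2009). FAST-PPCP is its bounded suboptimal counterpart. We recall its guarantees in the next section.

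**Exact Methods.** Dynamic programming over states of knowledge (Polychronopoulos and Tsitsiklis 1996) solves our problem with $3^k$ searches for binary variables. PAO* (Ferguson, Stentz, and Thrun 2004) explores the same space by heuristic search. We use this dynamic program as a subroutine. We know of no earlier method with a worst-case base below 3 for every $\alpha>1$ on general reversible problems.

**Approximation Methods.** The undirected stochastic Canadian Traveller Problem (CTP; Papadimitriou and Yannakakis 1991) is a special case with $\lambda=1$. Returning to the start after every blockage gives ratio $2k+1$ (Westphal 2008; see also Fried et al. 2013). Lim, Hsu, and Lee (2017) plan in rounds that either reach the goal or rule out many possible maps. They work from an explicit list of maps, which would have $2^k$ entries here. Our first planner takes the ideas of returning and of rounds from these works. Our second uses an averaging step in the style of Baker (1994). Trade-offs between exponential time and approximation ratio are known for several deterministic problems (Cygan, Kowalik, and Wykurz 2009; Bonnet, Lampis, and Paschos 2018).

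**Hardness Results.** Fried et al. (2013) prove that exact stochastic CTP is PSPACE-complete. Our reduction shares their layout of an observation stage followed by an examination. It also borrows the cryptographic idea of committing to a witness by a short hash (Kilian 1992), and the notion of a list-recoverable code (Guruswami and Indyk 2001). In our construction the unknown variables themselves act as the hash function, so no cryptographic assumption is needed.

## Problem Definition, Assumptions and Background

**Example Domain.** Our running example [**Ex.**] is the grid navigation domain of Chatterjee, Kusnur, and Likhachev (2021). Some cells may be blocked. The robot learns the status of such a cell by trying to enter it, and stays where it is if the attempt fails.

**Problem Definition and Assumptions.** There is a finite state set $\mathcal S$ with a start $s_0$ and a goal $s_g$. The goal has no actions. There are $k$ unknown variables, each with at most $D$ values of positive probability, where $D\ge2$. We keep the standard assumptions:

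- The variables are independent, have known distributions, and do not change.
- Each action at a state is deterministic or depends on one variable. That variable's value fixes the successor and the nonnegative cost. Many actions may depend on the same variable.
- Executing an action reveals the value of its variable.

The problem is given explicitly, with rational data, and $n\ge k$ is the length of its description.

A belief state is $X=[s;H]$, where $H$ is the partial assignment of the variables known so far and $|H|$ is their number. The start belief state is $X_{st}=[s_0;\emptyset]$. Let $V^*(X)\in[0,\infty]$ be the least expected cost of a policy that reaches $s_g$ from $X$ with probability one. We assume $V^*(X_{st})<\infty$.

A policy is *$\alpha$-suboptimal* if it reaches the goal with probability one at expected cost at most $\alpha V^*(X_{st})$. A *full policy* is one written out as a tree. A *planner* issues actions one at a time and observes their outcomes. Its *time per execution* is its worst-case total computation from receiving the problem to reaching the goal. Computing a full policy and then following it is a special case.

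Let $G_H$ be the weighted graph on $\mathcal S$ formed by the actions that are deterministic or depend on a variable known in $H$. A *search* is one run of Dijkstra's algorithm on some $G_H$.

**Clear Preferences.** A problem has clear preferences if each variable has a preferred value with the following property. Whenever an action reveals the variable, the preferred value minimizes the cost of the action plus $V^*$ of its outcome. [**Ex.** Free is preferred to blocked.] Our planners do not need this property. Our lower bound holds in its presence.

**Return Factor.** A number $\lambda\ge0$ is a *return factor* if the following holds. Suppose an action of cost $c$ leads from a belief state $[s;H]$ reachable from $X_{st}$ to $[s';H']$, with $s'\ne s_g$. Then $G_{H'}$ contains a path from $s'$ to $s$ of cost at most $\lambda c$. By convention, every problem has return factor $\infty$. The planners are given $\lambda$. [**Ex.** The cell just left is known to be free, so $\lambda=1$.] Undirected CTP also has $\lambda=1$, once its observations are modelled as actions of cost zero.

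**FAST-PPCP Overview and Motivation.** FAST-PPCP takes a lower estimate $V_L^*$ from PPCP and looks for a policy of value at most $\alpha V_L^*$. Its Theorem 3 states that the policy returned on termination is $\alpha$-suboptimal. Its Theorem 2 states that it finds such a policy if some policy of value at most $\alpha V_L^*$ satisfies condition C1: no two actions on a branch depend on the same variable.

C1 excludes natural behavior, such as checking a door now and passing through it later. Neither theorem bounds the number of searches. Our guarantees need neither C1 nor a lower estimate, and they include that number.

## Bounded Suboptimal Planning by Probing

### Operation and Intuition

Both planners are built from one operation, a *probe*. The agent follows the cheapest policy that either reaches the goal or learns a prescribed number of new variables. If it has not reached the goal, it then returns to where the probe began. An optimal policy is a candidate for the first task, so a probe costs at most $(1+\lambda)V^*$ in expectation. Afterwards the agent is in the same place and knows more, so on average it is no worse off.

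**Probing in Rounds.** ROUNDS makes up to $m-1$ probes, each learning about $k/m$ variables, and then solves the remaining problem exactly. It never looks more than about $k/m$ observations ahead.

**Probing in a Cheap Window.** When $\alpha$ is close to 1, even one probe from the start may cost too much. WINDOWS divides the early observations into $M$ consecutive windows whose lengths grow geometrically. In some window, an optimal policy spends at most a $1/M$ fraction of its expected cost, so a probe across that window is cheap.

Using a probe fixes the agent's choices inside the window. Each variable learned there contributes a factor $D$ to the computation instead of $D+1$. The window is much longer than everything before it, so this saving outweighs the cost of considering every way of arriving there.

### Implementation Details

**Stopped Problems.** Fix a level $j\le k+1$. In the *level-$j$ problem*, the agent must act until it reaches $s_g$ or knows $j$ variables. It then pays a terminal cost $\Phi(X)\in[0,\infty]$, which is zero at the goal. Let $U$ be the optimal value. For $|H|=j$ we have $U=\Phi$. For $|H|<j$,

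$$
U([s;H])=\min_{z\in\mathcal S}\{\operatorname{dist}_{G_H}(s,z)+\operatorname{exit}(z,H)\}. \tag{1}
$$

Here $\operatorname{exit}(s_g,H)=0$. For $z\neq s_g$,

$$
\operatorname{exit}(z,H)=\min_a\sum_v \Pr(h=v)\Big(c(z,a,v)+U\big([\operatorname{succ}(z,a,v);H,h{=}v]\big)\Big),
$$

where $a$ ranges over the actions at $z$ whose variable $h$ is unknown in $H$. An empty minimum is $\infty$.

Equation (1) holds because the agent moves deterministically in $G_H$ until it reaches the goal or next learns something. One backward search evaluates (1) for all $s$. Processing larger $H$ first, we solve the problem from $[s;H_0]$ with **one search for each extension $H$ of $H_0$ with $|H|<j$**. All values have polynomial bit length.

When $\Phi=0$, write $U_j$ for the value and $\sigma_j$ for the resulting deterministic optimal policy. Then $U_j\le V^*$ and $U_{k+1}=V^*$.

**Pseudocode 1.** The current belief state is $[s;H]$.

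```
procedure PROBE(j)
    z ← s
    follow σ_j until the goal is reached or |H| = j
    if s ≠ s_g: follow a shortest path in G_H back to z

procedure ROUNDS(m)                      (plans while executing)
    r ← ⌊k/m⌋ + 1
    while s ≠ s_g and |H| + r ≤ k: PROBE(|H| + r)
    if s ≠ s_g: compute and follow σ_{k+1}

procedure WINDOWS(M)                     (plans before executing)
    q ← 1/(6MD)²;  j_0 ← 0;  j_t ← ⌊k·q^(M+1−t)⌋ for t = 1,…,M
    for t = 1,…,M:
        a ← j_{t−1};  b ← j_t
        compute σ_b on all belief states with |H| < b
        for each non-goal belief state X with |H| = a:
            enumerate the outcomes X′ of PROBE(b) from X
            Φ(X) ← E[cost of the probe + V*(X′)]
        solve the level-a problem with terminal cost Φ
        π_t ← its optimal policy, then PROBE(b), then σ_{k+1}
    return the π_t of least value at X_st
```

ROUNDS computes each $\sigma_j$ only on extensions of its current knowledge. WINDOWS computes each $V^*(X')$ exactly by (1). It sets $\Phi(X)=\infty$ if $U_b(X)=\infty$ or a required return path is missing.

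**Working Example.** Take [**Ex.**] with $k=12$ uncertain cells and $\alpha=5$, so that $m=3$ and $r=5$. The first probe needs $\sum_{i\le4}\binom{12}{i}2^i=9969$ searches. The second needs $\sum_{i\le4}\binom7i2^i=939$. The final phase needs $3^2=9$, and the two returns need one each. The total is at most $10{,}919$ on every map, compared with $3^{12}=531{,}441$ for the exact dynamic program.

## Theoretical Analysis

Complete proofs are in Appendices A and B. Define

$$
m=1+\left\lfloor\frac{\alpha-1}{1+\lambda}\right\rfloor,\qquad\text{with } m=1 \text{ when }\lambda=\infty. \tag{2}
$$

**Theorem 1.** *On every problem with return factor $\lambda$, and for every $\alpha\ge1$, ROUNDS$(m)$ is $\alpha$-suboptimal. Each execution uses at most*

$$2m\,(eDm)^{k/m}$$

*searches and takes time $(eDm)^{k/m}\operatorname{poly}(n)$.*

The count has to be per execution. If the only route to the goal reveals $k$ binary variables, every full policy has $2^k$ leaves, whatever $\alpha$ is.

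**Theorem 2.** *Let $\lambda<\infty$ and $\alpha>1$. Put*

$$M=\left\lceil\frac{1+\lambda}{\alpha-1}\right\rceil,\qquad \delta=\frac{(6MD)^{-2M}}{3D}.$$

*On every problem with return factor $\lambda$, WINDOWS$(M)$ computes a full $\alpha$-suboptimal policy with at most*

$$5M|\mathcal S|\,(D+1)^k e^{-\delta k}$$

*searches, in time $M(D+1)^ke^{-\delta k}\operatorname{poly}(n)$.*

| Factor $\alpha$ | Method | Time, up to polynomial factors |
|---|---|---|
| 1 | dynamic programming | $3^k$ |
| any fixed $\alpha>1$ | WINDOWS | $(3e^{-\delta})^k$ for a full policy |
| 3 | ROUNDS | $2.83^k$ per execution |
| 9 | ROUNDS | $1.90^k$ per execution |
| 19 | ROUNDS | $1.49^k$ per execution |

Table 1: Worst-case bounds for binary variables and $\lambda=1$. The numerical bases use the sharper count in the proof of Theorem 1.

The *randomized Exponential Time Hypothesis* (rETH; Impagliazzo and Paturi 2001; Dell et al. 2014) asserts that for some $\gamma>0$, no randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\gamma N})$ with error at most $1/3$.

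**Theorem 3.** *Assume rETH. For every $C\ge1$ there is an $\varepsilon>0$ with the following property. Let $\lambda\ge1$ be rational or $\infty$. Let $\alpha(k)\ge1$ be rational-valued, nondecreasing, computable in time $\operatorname{poly}(k)$, and $o(k/\log k)$. Define $m(k)$ by (2). Then no planner, even a randomized one, is $\alpha(k)$-suboptimal with time per execution*

$$O\big(2^{\varepsilon k/m(k)}\,n^C\big)$$

*on all CP-PS problems with return factor $\lambda$ and $k$ fair binary variables.*

Thus, for binary variables and under these hypotheses, the exponent in Theorem 1 is optimal up to a factor $O(\log 2m)$. In particular, no polynomial-time planner attains any such factor $\alpha(k)$, even when $\lambda=1$.

## Conclusion and Limitations

When actions can be undone at a bounded relative cost, every suboptimality factor above 1 improves the worst-case exponential dependence on the number of unknown variables. The guarantee is against all policies, including those that violate C1. Under rETH, the best exponent is $k/m$ up to a factor logarithmic in $m$.

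The results have several limitations. For $\lambda=\infty$, ROUNDS is the exact dynamic program and gives no speedup. The constant $\delta$ in Theorem 2 is very small. We report no experiments, and FAST-PPCP may well be faster on typical maps. The instances in Theorem 3 share variables between distant actions, so that theorem does not cover grids or CTP instances in which each variable belongs to one place. Whether the logarithmic gap can be closed remains open.

## Appendix A: Proofs of Theorems 1 and 2

For $0<\theta\le1$ and any $D\ge1$,

$$
\sum_{i\le\theta k}\binom ki D^i\le (eD/\theta)^{\theta k}. \tag{3}
$$

Indeed, with $x=\theta/D\le1$, the left side times $x^{\theta k}$ is at most $(1+Dx)^k\le e^{\theta k}$.

**Lemma 1.** *Let $\lambda<\infty$. Let $X=[s;H]$ be reachable from $X_{st}$, with $V^*(X)<\infty$ and $|H|\le j\le k$. Then PROBE$(j)$ is well defined from $X$ and has expected cost at most $(1+\lambda)U_j(X)$. Its final belief state $X'$ satisfies $\mathbb E\,V^*(X')\le V^*(X)$.*

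*Proof.* The outward part has expected cost $U_j(X)\le V^*(X)<\infty$. Suppose it ends away from the goal with knowledge $H'$. Each of its steps has a return path, and that path lies in $G_{H'}$ because knowledge only grows. Joining these paths in reverse order leads back to $s$ at no more than $\lambda$ times the outward cost. This proves the first claim.

The second claim is the principle that information cannot hurt (Blackwell 1953). Let $\pi$ be optimal from $X$, and let $f(\omega)$ be its cost under the complete assignment $\omega$. The probe is deterministic and reacts only to the variables it reveals. So an outcome with final knowledge $H'$ occurs exactly when $\omega$ agrees with $H'$.

From $[s;H']$ the agent can run $\pi$ as though it knew only $H$. Hence $V^*(X')\le\mathbb E[f(\omega)\mid H']$. This also holds when $X'$ is at the goal. Averaging over the outcomes gives $\mathbb E\,V^*(X')\le\mathbb E[f(\omega)\mid H]=V^*(X)$. ∎

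**Proof of Theorem 1.** A probe that does not reach the goal reveals exactly $r$ variables. Since $mr>k$, there are at most $p=\lfloor k/r\rfloor\le m-1$ probes. If $m=1$, there are none and the policy is optimal.

Otherwise $\lambda$ is finite. Let $X_i$ be the belief state after $i$ probes, kept fixed once the goal is reached. By Lemma 1 and induction, $\mathbb E\,V^*(X_i)\le V^*(X_{st})$. The expected total cost is therefore at most

$$
(1+\lambda)\sum_{i=0}^{p-1}\mathbb E\,V^*(X_i)+\mathbb E\,V^*(X_p)
\le\big(1+(1+\lambda)(m-1)\big)V^*(X_{st})\le\alpha V^*(X_{st}).
$$

Each probe, and the final phase, considers only extensions of the current knowledge by at most $r-1=\lfloor k/m\rfloor$ variables. By (3), each needs at most

$$\sum_{i\le k/m}\binom kiD^i\le(eDm)^{k/m}$$

searches, plus at most one for the return. There are at most $\min(m,k+1)$ phases, which gives both bounds.

For $D=2$ and $m\ge2$, the sum is also at most $2^{(\mathrm{ent}(1/m)+1/m)k}$, where $\mathrm{ent}$ is binary entropy. Taking $m=2,5,10$ gives the entries of Table 1. ∎

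**Proof of Theorem 2.**

*Cost.* Run the optimal policy $\sigma_{k+1}$ from $X_{st}$. Let $\tau_t$ be the first time it reaches the goal or knows $j_t$ variables. Let $\Delta_t$ be its cost between $\tau_{t-1}$ and $\tau_t$. These intervals are disjoint, so some $t$ has $\mathbb E\,\Delta_t\le V^*(X_{st})/M$.

Fix this $t$. Let $A$ be the cost before $\tau_{t-1}$, and let $X$ be the belief state at that time. Optimality gives $\mathbb E[A+V^*(X)]=V^*(X_{st})$. Continuing with $\sigma_{k+1}$ is feasible for the level-$j_t$ problem, so $U_{j_t}(X)\le\mathbb E[\Delta_t\mid X]$. By Lemma 1,

$$\Phi(X)\le V^*(X)+(1+\lambda)\,\mathbb E[\Delta_t\mid X].$$

Following $\sigma_{k+1}$ until $\tau_{t-1}$ is feasible for the level-$j_{t-1}$ problem with terminal cost $\Phi$. Hence the value of $\pi_t$ is at most

$$
\mathbb E[A+\Phi(X)]\le\Big(1+\frac{1+\lambda}{M}\Big)V^*(X_{st})\le\alpha V^*(X_{st}).
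$$

The returned policy is no worse.

*Searches.* Put $\beta=6MD\ge12$, so that $q=\beta^{-2}$. Put $\theta_t=q^{M+1-t}$ for $1\le t\le M$. Consider any iteration $t$, with $a=j_{t-1}$ and $b=j_t$.

There are at most $|\mathcal S|\binom kaD^a$ belief states at level $a$. From each, the probe has at most $D^{b-a}$ non-goal outcomes. Each outcome needs one search for the return and at most $(D+1)^{k-b}$ for $V^*$. Computing $\Phi$ therefore takes at most

$$
2|\mathcal S|\binom ka(D+1)^k(1+1/D)^{-b} \tag{4}
$$

searches.

We have $\ln(1+1/D)\ge1/(D+1)\ge2/(3D)$ and $b\ge\theta_tk-1$. Thus

$$(1+1/D)^{-b}\le\tfrac32\,e^{-2\theta_tk/(3D)}.$$

For $t\ge2$ we have $\theta_{t-1}=q\theta_t\ge q^M$, so

$$
\theta_{t-1}\ln\frac e{\theta_{t-1}}
\le\theta_t\,\frac{1+2M\ln\beta}{\beta^2}
\le\theta_t\,\frac{2M}{\beta}=\frac{\theta_t}{3D}.
$$

Applying (3) with 1 in place of $D$ gives $\binom ka\le e^{\theta_tk/(3D)}$. This also holds for $t=1$, where $a=0$. Since $\theta_t/(3D)\ge q^M/(3D)=\delta$, expression (4) is at most $3|\mathcal S|(D+1)^ke^{-\delta k}$.

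The iteration also solves two stopped problems at levels at most $qk$. By (3), each takes at most

$$
(eD/q)^{qk}=\exp\!\Big(k\,\frac{1+\ln D+2\ln\beta}{\beta^2}\Big)\le e^{3k/\beta}\le e^{k/4}\le(D+1)^ke^{-\delta k}
$$

searches. Summing over the $M$ iterations gives the stated count.

Finally, the policy tree has at most $D^k\le(D+1)^ke^{-\delta k}$ leaves, and its branches have polynomial length. It can be written out within the stated time. ∎

## Appendix B: Proof of Theorem 3

We turn a fast planner into a fast algorithm for 3-SAT. The agent first reads variables chosen according to a truth assignment. It then names some positions that it found open, and these serve as a short commitment to the assignment. Finally it passes through doors that test the clauses against the commitment. Opening a commitment in two different ways will require learning a constant fraction of all the variables, which the agent cannot afford.

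We use Hoeffding's (1963) inequality: a $\operatorname{Bin}(\ell,p)$ variable deviates from its mean by at least $\xi\ell$ in a given direction with probability at most $e^{-2\xi^2\ell}$.

**Parameters.** Let $\gamma$ be the constant of rETH. Set

$$
d=\max\{3,\lceil15C/\gamma\rceil\},\qquad \eta=2^{-60d-37},\qquad\varepsilon=\frac{\gamma\eta}{78d}.
$$

Suppose that a planner as in the theorem exists for this $\varepsilon$.

Let $\varphi$ be a 3-CNF formula without repeated clauses. After adding a bounded number of dummy variables, it has $N=d^2\ell$ variables, where $\ell=30g$ for an integer $g$. Split them into $d$ blocks of size $d\ell$. An assignment to one block is a *string* $x\in\{0,1\}^{d\ell}$. We may assume that $\ell$ is large.

Let $R$ be the least positive integer with $\eta R\ge25d^3m(\ell R)$. We have $m(k)\le\alpha(k)=o(k/\log k)$. So for each fixed $c>0$, the integer $\lceil2^{c\ell}\rceil$ satisfies this inequality once $\ell$ is large. Hence $R$ exists, $R=2^{o(\ell)}$, and $R$ can be found in time $2^{o(\ell)}$.

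Put $k=\ell R$, and abbreviate $\alpha=\alpha(k)$ and $m=m(k)$. The minimality of $R$ and the monotonicity of $m(\cdot)$ give

$$
25d^3m\ell\le\eta k\le26d^3m\ell. \tag{5}
$$

Put $\Lambda=\min(\lambda,\alpha)\ge1$ and $Y=4\alpha d^3\ell$. Then $Y=2^{o(\ell)}$, and

$$
\alpha\le3m\Lambda. \tag{6}
$$

Inequality (6) is immediate if $\Lambda=\alpha$. Otherwise (2) gives $\alpha<1+m(1+\lambda)\le3m\lambda$.

**Keys.** Arrange the $k$ unknown variables in $\ell$ rows of length $R$. Each is *open* or *blocked* with probability $1/2$, independently. For each string $x$, the reduction chooses a *key* $K(x)$ containing one variable from each row. All these choices are uniform and independent. Write $K_i(x)$ for the variable in row $i$.

**Lemma 2.** *With probability $1-o(1)$, the keys have both of the following properties.*

*(K1) For all $x\ne y$, $|K(x)\cap K(y)|<g$.*

*(K2) For every set $Q$ of at most $\eta k$ variables, fewer than $R$ strings $x$ satisfy $|K(x)\cap Q|\ge g$.*

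*Proof.* Fix $Q$ with $|Q|\le\eta k$. Then $|K(x)\cap Q|$ is a sum of independent indicators with mean $\mu=|Q|/R\le30\eta g$. It is at least $g$ with probability at most

$$\mu^g/g!\le(30e\eta)^g\le2^{-(2d+1)\ell}.$$

For (K1), condition on $K(y)$ and take $Q=K(y)$, which has size $\ell\le\eta k$. A union bound over pairs gives failure probability at most $2^{2d\ell}2^{-(2d+1)\ell}=2^{-\ell}$.

For (K2), take a union bound over $Q$ and over sets of $R$ strings. Their keys are independent, so the failure probability is at most $2^k\,2^{d\ell R}\,2^{-(2d+1)\ell R}=2^{-dk}$. ∎

A procedure that inspects variables *finds a collision* if there are strings $x\ne y$ and $13g$ rows $i$ in which both $K_i(x)$ and $K_i(y)$ have been inspected and are open.

**Lemma 3.** *Fix keys satisfying (K1) and (K2). An adaptive procedure that knows the keys and inspects at most $\eta k$ variables finds a collision with probability at most $R^2e^{-\ell/72}$.*

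*Proof.* Fix the procedure's own random choices. A string becomes *active* when the $g$th variable of its key is inspected. By (K2), fewer than $R$ strings ever become active. Number them in order of activation, breaking ties lexicographically. Both strings of a collision are active.

Fix $u<v<R$. Let $x$ and $y$ be the $u$th and $v$th active strings. Call a variable of a key *fresh* for that string if it is uninspected when the string becomes active. Each active string has exactly $g$ variables that are not fresh. Define:

- $I$, the set of rows $i$ in which $K_i(x)$ is fresh for $x$ and open;
- $J$, the set of rows $i\in I$ in which $K_i(y)$ is fresh for $y$, differs from $K_i(x)$, and is open.

Here "open" refers to the true value, whether or not it is ever inspected. A set is empty if a string needed to define it does not exist.

Given the history at the activation of $x$, the size $|I|$ has distribution $\operatorname{Bin}(\ell-g,1/2)$.

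Next condition on the history at the activation of $y$ and on all values in $K(x)$. This determines $I$. The variables that are neither inspected nor in $K(x)$ remain fair and independent. So $|J|$ is conditionally $\operatorname{Bin}(\ell',1/2)$ for some $\ell'\le|I|$. It follows that $|J|$ is stochastically dominated by $\operatorname{Bin}(\ell,1/4)$.

Suppose $x$ and $y$ form a collision. Among its $13g$ rows, at most $g$ are not fresh for $x$, at most $g$ are not fresh for $y$, and by (K1) fewer than $g$ have $K_i(x)=K_i(y)$. Thus $|J|\ge10g=\ell/3$. By Hoeffding's inequality, this has probability at most $e^{-\ell/72}$. Sum over $u$ and $v$. ∎

**The Planning Problem.** States are joined by oriented *links*. Crossing a link costs $1$ forward and $\Lambda$ backward, except that nothing leaves the goal. There are three kinds of link.

- A *plain* link is deterministic.
- A *sensor* reveals its variable and is crossed whatever the value.
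- A *door* reveals its variable and is crossed if the variable is open. Otherwise the agent stays in place and pays $1+\Lambda$.

A sensor or door has the same variable in both directions. A *corridor* is a path of forward-oriented links with its own interior states. The problem has three parts.

*Reading.* Take states $s_0=u_0,u_1,\dots,u_d$. For each $j\in\{1,\dots,d\}$ and each string $x$, join $u_{j-1}$ to $u_j$ by a corridor of $\ell$ sensors, one for each variable of $K(x)$.

*Checking.* List the $L=\binom d3$ triples of blocks. For each tuple $T=(T_1,\dots,T_d)$ of sets of $13g$ rows, create a *chain* with junctions $w_{T,0},\dots,w_{T,L}$. Add plain links from $u_d$ to $w_{T,0}$ and from $w_{T,L}$ to $s_g$.

For the $p$th triple, consider each assignment of strings $x_j$ to its three blocks that satisfies all clauses contained in those blocks. For each such assignment, join $w_{T,p-1}$ to $w_{T,p}$ by a corridor of $39g$ doors. Their variables are $K_i(x_j)$, for $j$ in the triple and $i\in T_j$.

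*Bypass.* Add a deterministic action from $u_d$ to $s_g$ of cost $Y+1$.

The states form layers, with each link leading forward by one layer. The goal is in the last layer, whose index is

$$
Z=d\ell+2+39gL\le d^3\ell/2.
$$

There are at most $2^{d\ell}$ chains, and at most $2^{3d\ell}$ corridors between consecutive junctions. Hence the description length $n$ and the construction time are both at most $2^{4d\ell+o(\ell)}\le2^{5N/d}$.

**Lemma 4.** *For every choice of keys, the problem has clear preferences, return factor $\lambda$, and finite $V^*(X_{st})$. If $\varphi$ is satisfiable, then $V^*(X_{st})\le d^3\ell$.*

*Proof.* A crossing that does not end at the goal is undone by crossing the same link, whose variable (if any) is now known. The cost ratio is at most $\Lambda\le\lambda$. A failed attempt does not change the state. So $\lambda$ is a return factor. The bypass makes $V^*(X_{st})$ finite.

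For any variable $h$ unknown in $H$,

$$
V^*([s;H,h{=}\text{open}])\le V^*([s;H,h{=}\text{blocked}]).
$$

To see this, imitate a policy for the blocked case and omit its attempts on doors with variable $h$. This inequality shows that open is preferred at sensors.

Now consider an attempt on a door from $s$ to $s'$. Let $c$ be its crossing cost and $c'$ the cost in the other direction, so that $c+c'=1+\Lambda$. Then

$$
c+V^*([s';H,h{=}\text{open}])\le c+c'+V^*([s;H,h{=}\text{open}])\le1+\Lambda+V^*([s;H,h{=}\text{blocked}]).
$$

So open is also preferred at doors.

Finally, let $(x_1,\dots,x_d)$ satisfy $\varphi$. The agent reads $K(x_1),\dots,K(x_d)$. If each key has at least $13g$ open variables, the agent chooses each $T_j$ among the open rows of $K(x_j)$. It then follows the corridors of the satisfying assignment in chain $T$, all of whose doors are open. Otherwise it takes the bypass.

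A key has fewer than $13g$ open variables with probability at most $e^{-2\ell/225}$. Therefore

$$V^*(X_{st})\le Z+d\,e^{-2\ell/225}(Y+1)\le d^3\ell$$

for large $\ell$. ∎

**Lemma 5.** *A run that reaches the goal at cost at most $Y$ inspects at most $\eta k$ variables. Either it finds a collision, or a satisfying assignment of $\varphi$ can be read from its path.*

*Proof.* The run does not use the bypass. Let $B$ count its backward crossings and failed attempts. Each costs at least $\Lambda$, so $B\le Y/\Lambda$. By the layering, there are at most $Z+B$ forward crossings. By (5) and (6), the number of actions is at most

$$
Z+2Y/\Lambda\le d^3\ell\,\big(\tfrac12+24m\big)\le\eta k.
$$

Each action inspects at most one variable.

Erase loops from the run to obtain a simple path from $u_d$ to $s_g$. This path lies in one chain $T$ and uses one whole corridor for each triple. All its doors were inspected and are open.

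If two of these corridors assign different strings to a block $j$, the rows in $T_j$ give a collision. Otherwise the corridors agree on one assignment to all blocks. Every clause is contained in some triple of blocks, so this assignment satisfies $\varphi$. ∎

**The Algorithm for 3-SAT.** Choose the keys and build the problem. Sample the $k$ unknown variables independently of the keys. Simulate the planner until it reaches the goal or its cost exceeds $Y$. Accept if the path yields a satisfying assignment as in Lemma 5.

An unsatisfiable formula is never accepted. Suppose that $\varphi$ is satisfiable. The algorithm can fail in only three ways.

- The keys violate (K1) or (K2). By Lemma 2, this has probability $o(1)$.
- The cost exceeds $Y$. By Lemma 4 and Markov's inequality, this has probability at most $\alpha d^3\ell/Y=1/4$.
- The keys satisfy both properties, but the first $\lfloor\eta k\rfloor$ inspections find a collision. By Lemma 3 and $R=2^{o(\ell)}$, this has probability $o(1)$.

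In every other case, Lemma 5 gives a satisfying assignment. The error is therefore below $1/3$ for large $\ell$.

By (5), $k/m\le26dN/\eta$. So the planner takes time

$$
O\big(2^{\varepsilon k/m}n^C\big)=O\big(2^{26\varepsilon dN/\eta}\,2^{5CN/d}\big)=O\big(2^{2\gamma N/3}\big).
$$

The construction and the rest of the simulation take time $2^{5N/d+o(N)}\le2^{\gamma N/3+o(N)}$. The total is $O(2^{\gamma N})$, contradicting rETH. This proves Theorem 3. ∎

## References

Baker, B. S. 1994. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM* 41(1).

Blackwell, D. 1953. Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24(2).

Bonnet, É.; Lampis, M.; and Paschos, V. Th. 2018. Time-approximation trade-offs for inapproximable problems. *Journal of Computer and System Sciences* 92.

Chatterjee, I.; Kusnur, T.; and Likhachev, M. 2021. Fast bounded suboptimal probabilistic planning with clear preferences on missing information. In *Symposium on Combinatorial Search*, 37–45.

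Cygan, M.; Kowalik, Ł.; and Wykurz, M. 2009. Exponential-time approximation of weighted set cover. *Information Processing Letters* 109(16).

Dell, H.; Husfeldt, T.; Marx, D.; Taslaman, N.; and Wahlén, M. 2014. Exponential time complexity of the permanent and the Tutte polynomial. *ACM Transactions on Algorithms* 10(4).

Ferguson, D.; Stentz, A.; and Thrun, S. 2004. PAO* for planning with hidden state. In *ICRA*, 2840–2847.

Fried, D.; Shimony, S. E.; Benbassat, A.; and Wenner, C. 2013. Complexity of Canadian traveler problem variants. *Theoretical Computer Science* 487: 1–16.

Guruswami, V.; and Indyk, P. 2001. Expander-based constructions of efficiently decodable codes. In *FOCS*.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301).

Impagliazzo, R.; and Paturi, R. 2001. On the complexity of k-SAT. *Journal of Computer and System Sciences* 62(2).

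Kilian, J. 1992. A note on efficient zero-knowledge proofs and arguments. In *STOC*.

Likhachev, M.; and Stentz, A. 2009. Probabilistic planning with clear preferences on missing information. *Artificial Intelligence* 173(5–6): 696–721.

Lim, Z. W.; Hsu, D.; and Lee, W. S. 2017. Shortest path under uncertainty: Exploration versus exploitation. In *UAI*.

Papadimitriou, C. H.; and Yannakakis, M. 1991. Shortest paths without a map. *Theoretical Computer Science* 84(1): 127–150.

Polychronopoulos, G. H.; and Tsitsiklis, J. N. 1996. Stochastic shortest path problems with recourse. *Networks* 27(2): 133–143.

Westphal, S. 2008. A note on the k-Canadian Traveller Problem. *Information Processing Letters* 106(3): 87–89.
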